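\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\numberwithin{equation}{section}

\def\bE{\mathbb{E}}
\def\bR{\mathbb{R}}
\def\Pn{\mathbb{P}_{n_2}}
\def\bone{\boldsymbol{1}}
\def\bxi{\boldsymbol{\xi}}
\def\bet{\boldsymbol{\eta}}
\def\bth{\boldsymbol{\theta}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\Z{\mathbf{Z}}
\def\U{\mathbf{U}}
\def\V{\mathbf{V}}
\def\G{\mathbf{G}}
\def\I{\mathbf{I}}
\def\be{\mathbf{e}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\upd{\,\mathrm{d}}
\def\indep{\perp\!\!\!\perp}
\def\dN{\mathrm{Normal}}
\def\pto{\stackrel{p}{\to}}
\def\dto{\stackrel{d}{\to}}
\DeclareMathOperator{\dcov}{dcov}
\DeclareMathOperator{\cov}{cov}

\title{\Large\bf From Double Sums to Sample Means:\\
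A Short Proof of the Limit Theorem for the\\
Transport-Map Test of Conditional Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Gao, Zhu and Huang test conditional independence by learning two transport
maps on $n_1$ observations and computing a distance correlation on $n_2$ others.
Their main theorem asserts a weighted chi-square null limit and consistency when
the estimation rates are $n_1^{-\kappa_1}$ and $n_1^{-\kappa_2}$ and
$n_2=o(n_1^{\kappa_1+\kappa_2})$. We give a short proof based on one convexity
inequality and the central limit theorem for a sample mean in a Hilbert space.
Taken literally the theorem is false, and we prove it with two corrections.
The rates must hold for the maps, as the original argument also requires, and not
only for their velocity fields. In addition, of the two symmetric versions of the
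statistic, one must use the version in which the better estimated variable stands
alone. Counterexamples show that neither correction can be dropped. With them, the
conclusions hold on the whole stated range, and indeed for
$n_2=o(n_1^{2\max(\kappa_1,\kappa_2)})$. This exponent is sharp.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a random triplet $(\X,\Y,\Z)$ with values in
$\bR^{d_x}\times\bR^{d_y}\times\bR^{d_z}$, and the hypotheses
\begin{align*}
H_0:\ \X\indep\Y\mid\Z,\qquad H_1:\ H_0 \text{ fails}.
\end{align*}
The FlowCIT procedure of \citet{he} transports the conditional laws of $\X$ and
$\Y$ given $\Z$ to standard normal laws. This produces vectors $\bxi$ and $\bet$,
and the procedure then tests whether $\bet$ is independent of $(\bxi,\Z)$, or
symmetrically whether $\bxi$ is independent of $(\bet,\Z)$. It is justified by
their Theorem~3, according to which estimating the maps does not change the limit
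behavior of the distance correlation.

For observed variables, that behavior was determined by \citet{srb}. For estimated
maps, the only argument we know is that of \citet[Appendix~D.1]{he}. They compare
two doubly centered double sums, bound the variances of the error terms by sorting
quadruples of indices according to their overlap, and then invoke the limit theorem
of \citet{srb}. One of the error bounds is incorrect; see Remark~\ref{rem:gap}.

Our tools come from two other lines of work. \citet{lyons} and \citet{sejdinovic}
expressed distance covariance as the norm of a covariance in a Hilbert space.
\citet{shah} studied covariances of estimated regression residuals, and
\citet{lundborg} extended their analysis to Hilbert-valued residuals; see
\citet{bergen} for a kernel version. Our proof is closest in outline to that of
\citet{lundborg}, and it treats the bias and variance of a held-out average as in
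\citet{chernozhukov}. In the residual-based tests both factors are centered
conditionally on $\Z$, which makes the bias a product of two errors. FlowCIT lacks
this structure, so its bias needs a different bound.

This paper contains three results.
\begin{enumerate}
\item \textit{A short proof.} Theorem~\ref{thm:main} gives both conclusions of
\citet[Theorem~3]{he} for the same statistic, under the same moment condition, and
on a range of sample sizes containing theirs. The statistic is reduced to a single
sample mean. We use no theory of degenerate V-statistics, no counting of indices,
and no earlier limit theorem for distance covariance.
\item \textit{A bias inequality.} Lemma~\ref{lem:gauss} bounds the energy distance
to a standard normal law by the mean squared displacement, in every dimension.
It follows by subtracting a tangent inequality from a Taylor bound.
\item \textit{Two necessary corrections.} We do not prove the literal statement of
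\citet{he}, because it is false. When $\kappa_1\ne\kappa_2$, their range of sample
sizes is valid for only one of the two versions of the statistic
(Example~\ref{eg:rate}). Moreover, risk bounds for the velocity fields do not by
themselves give the rates for the maps that their proof and ours both use, nor do
they give the null limit (Example~\ref{eg:flow}). A Lipschitz bound on the fitted
fields is enough to restore this step (Lemma~\ref{lem:flow}).
\end{enumerate}

Section~\ref{sec:basic} describes the maps and the Hilbert space representation.
Section~\ref{sec:method} states the theorem, Section~\ref{sec:examples} gives the
counterexamples, and Section~\ref{sec:conclusion} concludes. The complete proof of
the theorem is in Appendices~\ref{app:lemmas} and~\ref{app:main}.

\emph{Notation.} We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for norms in
real separable $L^2$ spaces, where expectations are Bochner integrals. For
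$a\in L^2(\mu)$ and $b\in L^2(\nu)$, the product function
$a\otimes b\in L^2(\mu\times\nu)$ satisfies
$\langle a\otimes b,a'\otimes b'\rangle=\langle a,a'\rangle\langle b,b'\rangle$.
The average over the test sample is $\Pn$. The expectation $\bE$ is taken with the
training stage held fixed. The standard normal distribution function is $\Phi$.

\section{Basic Formulation}
\label{sec:basic}

\subsection{Transport Maps}

We adopt the setting of \citet{he}. There are measurable maps $\mathbf f$ and
$\mathbf g$, measurably invertible in their first arguments, such that each of
\begin{align*}
\bxi=\mathbf f(\X,\Z),\qquad \bet=\mathbf g(\Y,\Z)
\end{align*}
is standard normal conditionally on $\Z$. An i.i.d.\ sample is split, independently
of its values, into $n_1$ training observations and $n_2$ test observations. The
training stage returns maps $\hat{\mathbf f}$ and $\hat{\mathbf g}$. For a test
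observation we put $\hat\bxi=\hat{\mathbf f}(\X,\Z)$ and
$\hat\bet=\hat{\mathbf g}(\Y,\Z)$, with mean squared errors
\begin{align*}
\delta_1^2=\bE|\hat\bxi-\bxi|^2,\qquad \delta_2^2=\bE|\hat\bet-\bet|^2 .
\end{align*}
The construction of the maps by flows plays no role until Section~\ref{sec:flows}.

\subsection{Distance Covariance as a Norm}

Given test observations $(\U_k,\V_k)$, form $A_{kl}$ from the matrix $|\U_k-\U_l|$ by
subtracting the row and column means and adding the grand mean. Form $B_{kl}$ from
$|\V_k-\V_l|$ in the same way. The squared sample distance covariance is
$\dcov_{n_2}^2(\U,\V)=n_2^{-2}\sum_{k,l}A_{kl}B_{kl}$. Multiplying out gives the
form $S_1+S_2-2S_3$ used by \citet{he}.

In each dimension $d$, equip $\bR^d\times\bR$ with the product of
$\dN(\mathbf 0,\frac{\pi}{2}\I_d)$ and Lebesgue measure. Map $\bu\in\bR^d$ to the
element of the corresponding $L^2$ space given by
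\begin{align*}
\phi(\bu)(\bth,s)=\bone(s<\bth^\top\bu)-\bone(s<0).
\end{align*}
Then $\phi(\mathbf 0)=0$. Integrating $\{\phi(\bu)-\phi(\bu')\}^2$ over $s$ gives
$|\bth^\top(\bu-\bu')|$, and integrating this over $\bth$ gives
\begin{align}
\label{eq:iso}
\|\phi(\bu)-\phi(\bu')\|^2=|\bu-\bu'|,\qquad
2\langle\phi(\bu),\phi(\bu')\rangle=|\bu|+|\bu'|-|\bu-\bu'| .
\end{align}
For integrable random vectors $\U$ and $\V$, set
\begin{align*}
C(\U,\V)=\bE\{\phi(\U)\otimes\phi(\V)\}-\bE\phi(\U)\otimes\bE\phi(\V),
\end{align*}
and let $C_{n_2}(\U,\V)$ be the same expression with $\Pn$ in place of $\bE$. The
next lemma is known, as is the use of half-spaces to define $\phi$ \citep{lyons}.
We include its proof for completeness.

\begin{Lemma}[Covariance representation]
\label{lem:rep}
We have $\dcov_{n_2}^2(\U,\V)=4\|C_{n_2}(\U,\V)\|^2$. If $C(\U,\V)=0$, then
$\U\indep\V$.
\end{Lemma}

\subsection{A Bias Inequality}

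By \eqref{eq:iso}, an error of size $\delta$ in $\bu$ moves $\phi(\bu)$ by
$\sqrt\delta$. This is too large for our purpose. At a Gaussian vector, however,
the \emph{mean} of $\phi$ moves only by order $\delta$.

\begin{Lemma}[Perturbation of a Gaussian vector]
\label{lem:gauss}
Let $\G\sim\dN(\mathbf 0,\I_d)$, and let $\be$ be a square-integrable random vector
that may depend on $\G$ in any way. Then
\begin{align*}
\|\bE\phi(\G+\be)-\bE\phi(\G)\|^2\le\tfrac12\bE|\be|^2 .
\end{align*}
\end{Lemma}

\begin{Remark}
The left side is half the energy distance \citep{energy} between the two laws.
Lemma~\ref{lem:gauss} therefore says that the energy distance to
$\dN(\mathbf 0,\I_d)$ is at most the squared $2$-Wasserstein distance. It is akin
to the comparisons of negative Sobolev norms with Wasserstein distances in
\citet{peyre}. Here the perturbed law need not have a density.
\end{Remark}

\section{Methodology}
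\label{sec:method}

\subsection{Test Statistic}

From now on, let $\U=\bet$, $\V=(\bxi,\Z)$, $\hat\U=\hat\bet$ and
$\hat\V=(\hat\bxi,\Z)$. The other version of the test is obtained by exchanging the
names of $\X$ and $\Y$. By Lemma~\ref{lem:rep}, the FlowCIT statistic is
\begin{align}
\label{eq:T}
T_{n_2}=\frac{\dcov_{n_2}^2(\hat\U,\hat\V)}
{\dcov_{n_2}(\hat\U,\hat\U)\dcov_{n_2}(\hat\V,\hat\V)}
=\frac{\|C_{n_2}(\hat\U,\hat\V)\|^2}
{\|C_{n_2}(\hat\U,\hat\U)\|\,\|C_{n_2}(\hat\V,\hat\V)\|}.
\end{align}
If the denominator vanishes then so does the numerator, and we set $T_{n_2}=0$.

\subsection{Asymptotics of the Test Statistic}

\begin{Assumption}
\label{as:rate}
For some $\kappa_1,\kappa_2>0$, we have $\delta_1^2=O_p(n_1^{-2\kappa_1})$ and
$\delta_2^2=O_p(n_1^{-2\kappa_2})$.
\end{Assumption}

These are the bounds that \citet{he} display after their assumption on the velocity
fields, and from which their proof starts. Section~\ref{sec:flows} relates the two.

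\begin{Theorem}
\label{thm:main}
Let Assumption~\ref{as:rate} hold and $\bE|\Z|^2<\infty$. Name $\X$ and $\Y$ so that
$\kappa_2\ge\kappa_1$, and let $n_1,n_2\to\infty$ with
$n_2=o(n_1^{\kappa_1+\kappa_2})$.
\begin{enumerate}
\item If $H_0$ holds, then $n_2T_{n_2}\dto\sum_{j\ge1}\lambda_jN_j^2$. The $N_j$ are
i.i.d.\ $\dN(0,1)$, and the weights $\lambda_j\ge0$ are summable and depend only on
the law of $(\U,\V)$.
\item If $H_1$ holds, then $n_2T_{n_2}\pto\infty$.
\end{enumerate}
More generally, whatever the order of $\kappa_1$ and $\kappa_2$, part~1 holds when
$n_2=o(n_1^{2\kappa_2})$, and part~2 needs no relation between $n_1$ and $n_2$.
\end{Theorem}

The idea is that $C_{n_2}(\hat\U,\hat\V)$ is a sample mean up to a negligible
product. Consistency of the maps suffices to preserve its fluctuations. The rate is
needed only for its expectation, which is $O(\delta_2)$ under $H_0$ by
Lemma~\ref{lem:gauss}.

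\begin{Remark}
\label{rem:gap}
Under $H_0$, the error $\hat\bxi-\bxi$ is independent of $\bet$. The error
$\hat\bet-\bet$ is a function of $(\Y,\Z)$, and it need not be independent of
$(\bxi,\Z)$. The bound for the term $T_a$ in \citet[Appendix~D.1]{he} therefore does
not carry over to their term $T_b$. This is why the condition involves $\delta_2^2$
rather than $\delta_1\delta_2$. \citet{zhang} discuss the related fact that double
robustness of a kernel statistic depends on how it is centered.
\end{Remark}

\subsection{From Velocity Fields to Transport Maps}
\label{sec:flows}

\citet{he} obtain their maps from rectified flows \citep{liu}. Let
$\Y_t=(1-t)\Y_0+t\Y$, where $\Y_0$ is independent standard normal noise, and let
$\bv_y(t,\Y_t,\Z)=\bE(\Y-\Y_0\mid\Y_t,\Z)$. Write $\Y_t^\dagger$ for the solution of
the differential equation with velocity $\bv_y$ and terminal value
$\Y_1^\dagger=\Y$. In their setting this flow is well posed, and $(\Y_t^\dagger,\Z)$
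has the law of $(\Y_t,\Z)$. One takes $\bet=\Y_0^\dagger$. A fitted field
$\hat\bv_y$ gives $\hat\Y_t^\dagger$ and $\hat\bet=\hat\Y_0^\dagger$ in the same
way. Its risk is
\begin{align*}
R_2=\int_0^1\bE|(\hat\bv_y-\bv_y)(t,\Y_t,\Z)|^2\upd t ,
\end{align*}
and $R_1$ is defined likewise for $\X$. Their assumption is that
$R_j=O_p(n_1^{-2\kappa_j})$. They write the argument of the fields as $(t,\Y,\Z)$,
which we read as $(t,\Y_t,\Z)$, as is usual in flow matching. Our counterexamples
apply under either reading.

\begin{Lemma}[Stability of the flow]
\label{lem:flow}
If both fitted fields are $L$-Lipschitz in their second argument, then
$\delta_j^2\le e^{2L}R_j$ for $j=1,2$. Hence $L=O_p(1)$ and
$R_j=O_p(n_1^{-2\kappa_j})$ imply Assumption~\ref{as:rate}.
\end{Lemma}

This is the standard Gr\"onwall estimate for flow matching \citep{albergo,benton}.
It is proved in Appendix~\ref{app:flow}.

\section{Counterexamples}
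\label{sec:examples}

Both examples use the same null model. Let $X$, $Y$ and $Z$ be independent, with $X$
and $Y$ standard normal and $Z$ uniform on $\{-1,1\}$. Put
$\sigma_t=\{t^2+(1-t)^2\}^{1/2}\le1$. Gaussian conditioning shows that both true
fields equal
\begin{align*}
v(t,y,z)=(2t-1)y/\sigma_t^2=\sigma_t'y/\sigma_t ,
\end{align*}
which is $1$-Lipschitz in $y$. Thus $Y_t^\dagger=\sigma_tY$, $\eta=Y$ and $\xi=X$.
We take fitted fields of the form
\begin{align*}
\hat v(t,y,z)=v(t,y,z)-\sigma_t\,q(1-t,\,y/\sigma_t,\,z),\qquad |q|\le1 .
\end{align*}
Then $w(s)=\hat Y_{1-s}^\dagger/\sigma_{1-s}$ satisfies
\begin{align}
\label{eq:w}
w'(s)=q(s,w(s),Z),\qquad w(0)=Y,\qquad w(1)=\hat\eta .
\end{align}
In particular $|\hat\eta-Y|\le1$, and similarly $|\hat\xi-X|\le1$. Let $F_\pm$ be the
distribution function of $\hat\eta$ given $Z=\pm1$. The following criterion is
proved in Appendix~\ref{app:diverge}.

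\begin{Lemma}[Divergence under the null]
\label{lem:diverge}
In this model, if $n_2\int(F_+-F_-)^2\upd s\to\infty$, then $n_2T_{n_2}\pto\infty$.
\end{Lemma}

\begin{Example}[The exponent $2\kappa_2$ is sharp]
\label{eg:rate}
Take $q=n_1^{-\kappa_1}z$ for $X$, and $q=\varepsilon z$ with
$\varepsilon=n_1^{-\kappa_2}$ for $Y$. The fitted fields are $1$-Lipschitz in their
second argument, and $R_j\le\delta_j^2=n_1^{-2\kappa_j}$. Since
$\hat\eta=Y+\varepsilon Z$,
\begin{align*}
\int(F_+-F_-)^2\upd s\ge\int_0^1\{\Phi(s+\varepsilon)-\Phi(s-\varepsilon)\}^2\upd s
\ge4\Phi'(2)^2\varepsilon^2 .
\end{align*}
So $n_2T_{n_2}\pto\infty$ under $H_0$ whenever $n_2/n_1^{2\kappa_2}\to\infty$. For
every $\kappa_1>\kappa_2$ this is compatible with $n_2=o(n_1^{\kappa_1+\kappa_2})$.
One instance is $\kappa_1=0.4$, $\kappa_2=0.2$ and $n_2=\lfloor4\sqrt{n_1}\rfloor$.
\end{Example}

\begin{Example}[Velocity risk alone is insufficient]
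\label{eg:flow}
For both fields take
\begin{align*}
q(s,w,z)=\bone(z=1)\max(1-n_1|w-s|,\,0).
\end{align*}
The velocity error is at most $1$, and it vanishes unless $y/\sigma_t$ lies in an
interval of length $2/n_1$. Both $Y_t/\sigma_t$ and $Y/\sigma_t$ have densities
below $1/2$. Hence $R_1,R_2\le1/n_1$ under either reading of the risk.

For $Z=1$, the function $w(s)=s$ solves the differential equation in \eqref{eq:w}.
Solutions cannot cross, because $q$ is Lipschitz in $w$ for each $n_1$. So $Y\ge0$
forces $\hat\eta\ge1$, and $F_+(s)\le1/2$ for $s<1$. As $F_-=\Phi$,
\begin{align*}
\int(F_+-F_-)^2\upd s\ge\int_0^1\{\Phi(s)-\tfrac12\}^2\upd s>0 .
\end{align*}
Therefore $n_2T_{n_2}\pto\infty$ under $H_0$, however slowly $n_2$ grows. By
symmetry the same is true for the other version of the statistic.
\end{Example}

The fields in these examples are nonrandom, and we do not claim that a particular
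training algorithm returns them. They refute the implication asserted by
\citet[Theorem~3]{he}, whose only hypothesis on the estimators is the risk bound.

\section{Conclusion}
\label{sec:conclusion}

Once distance covariance is written as a norm, the limit theorem for FlowCIT follows
from the ordinary central limit theorem and a bound on one expectation. The
Gaussian reference law supplies that bound. The proof also shows that only the map
whose output stands alone needs a rate, while the other map need only be
consistent. If it is not known which map is more accurate, the condition
$n_2=o(n_1^{2\min(\kappa_1,\kappa_2)})$ covers both versions of the statistic.

\newpage
\appendix
\begin{center}
\textbf{\LARGE APPENDIX}
\end{center}

\section{Proofs of Lemmas~\ref{lem:rep} and~\ref{lem:gauss}}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Double centering removes the terms $|\bu|$ and $|\bu'|$ in \eqref{eq:iso}. Hence
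\begin{align*}
A_{kl}=-2\langle\phi(\U_k)-\Pn\phi(\U),\ \phi(\U_l)-\Pn\phi(\U)\rangle ,
\end{align*}
and similarly for $B_{kl}$. Averaging $A_{kl}B_{kl}$ gives the first claim.

The element $C(\U,\V)$ is the function
$\cov\{\bone(s_1<\bth_1^\top\U),\bone(s_2<\bth_2^\top\V)\}$. If it vanishes almost
everywhere, right continuity in $(s_1,s_2)$ gives
$\bth_1^\top\U\indep\bth_2^\top\V$ for almost every $(\bth_1,\bth_2)$. The
characteristic function of $(\U,\V)$ then factorizes almost everywhere, and by
continuity everywhere.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $(\G',\be')$ be an independent copy of $(\G,\be)$. By \eqref{eq:iso},
\begin{align}
\label{eq:energy}
\|\bE\phi(\G+\be)-\bE\phi(\G)\|^2
=\bE|\G+\be-\G'|-\tfrac12\bE|\G-\G'|-\tfrac12\bE|\G+\be-\G'-\be'| .
\end{align}
Put $h(\bu)=\bE|\bu-\G'|$ and $r(\bu)=\bu/|\bu|$, so that
$\nabla h(\bu)=\bE\,r(\bu-\G')$. This gradient is $1$-Lipschitz, because $|r|=1$ and
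the densities of $\bu-\G'$ and $\bu'-\G'$ are at $L^1$ distance
$4\Phi(|\bu-\bu'|/2)-2\le|\bu-\bu'|$. Taylor's formula for $h$ at $\G$ gives
\begin{align*}
\bE|\G+\be-\G'|=\bE h(\G+\be)
\le\bE|\G-\G'|+\bE\{\be^\top\nabla h(\G)\}+\tfrac12\bE|\be|^2 .
\end{align*}
The Euclidean norm lies above its tangent at $\G-\G'$, so
\begin{align*}
\bE|\G+\be-\G'-\be'|&\ge\bE|\G-\G'|+\bE\{(\be-\be')^\top r(\G-\G')\}\\
&=\bE|\G-\G'|+2\bE\{\be^\top\nabla h(\G)\}.
\end{align*}
The equality uses the symmetry between the two copies and the oddness of $r$. When
both bounds are inserted in \eqref{eq:energy}, every term cancels except
$\frac12\bE|\be|^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We use two textbook facts about i.i.d.\ copies of a square-integrable element $Q$ of
a separable Hilbert space. The first follows by expanding the square:
\begin{align}
\label{eq:mean}
\bE\|\Pn Q\|^2\le n_2^{-1}\bE\|Q\|^2+\|\bE Q\|^2 .
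\end{align}
The second is the central limit theorem \citep[Chapter~10]{ledoux}. If $Q$ has a
fixed law and $\bE Q=0$, then $\sqrt{n_2}\,\Pn Q$ converges in law to a centered
Gaussian element with the covariance operator of $Q$. In an eigenbasis of that
operator, with summable eigenvalues $\mu_j\ge0$, the squared norm of the limit is
$\sum_j\mu_jN_j^2$.

\begin{proof}
We prove the general form of the theorem. It contains the first form, since
$\kappa_1+\kappa_2\le2\kappa_2$ when $\kappa_1\le\kappa_2$. The hypotheses give
$\delta_1,\delta_2\pto0$, and in part~1 also $n_2\delta_2^2\pto0$. Every subsequence
has a further subsequence along which these limits hold almost surely. By
conditioning on the training stage and applying bounded convergence to the
conditional probabilities, we may assume that the fitted maps are nonrandom and that
these are ordinary limits.

\emph{Step 1. Decomposition.} Put
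\begin{align*}
a&=\phi(\U)-\bE\phi(\U), & b&=\phi(\V)-\bE\phi(\V),\\
\hat a&=\phi(\hat\U)-\bE\phi(\U), & \hat b&=\phi(\hat\V)-\bE\phi(\V).
\end{align*}
As $\U$ and $\V$ have finite second moments, \eqref{eq:iso} shows that $a$ and $b$
have finite fourth moments. It also gives $\bE\|\hat a-a\|^4=\delta_2^2\to0$ and
$\bE\|\hat b-b\|^4=\delta_1^2\to0$. By the Cauchy--Schwarz inequality,
\begin{align*}
W=\hat a\otimes\hat b-a\otimes b=(\hat a-a)\otimes\hat b+a\otimes(\hat b-b)
\end{align*}
satisfies $\bE\|W\|^2\to0$. Sample covariances are invariant under shifts, so
\begin{align}
\label{eq:dec}
C_{n_2}(\hat\U,\hat\V)=\Pn(a\otimes b)+\Pn W-\Pn\hat a\otimes\Pn\hat b .
\end{align}

\emph{Step 2. The denominator and the alternative.} By \eqref{eq:mean}, each of
$\Pn(a\otimes b)-C(\U,\V)$, $\Pn W$, $\Pn\hat a$ and $\Pn\hat b$ is $o_p(1)$. Thus
$C_{n_2}(\hat\U,\hat\V)\pto C(\U,\V)$. No independence between $\U$ and $\V$ has been
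used, so the same holds for the pairs $(\U,\U)$ and $(\V,\V)$. The denominator on
the right of \eqref{eq:T} therefore converges in probability to
$D=\|C(\U,\U)\|\,\|C(\V,\V)\|$. A nonconstant vector is not independent of itself,
so $D>0$ by Lemma~\ref{lem:rep}.

If $C(\U,\V)=0$, then $\bet\indep(\bxi,\Z)$, and hence $\bet\indep\bxi\mid\Z$. This
implies $H_0$, since $\X$ is a function of $(\bxi,\Z)$ and $\Y$ is a function of
$(\bet,\Z)$. Under $H_1$ we therefore have $T_{n_2}\pto\|C(\U,\V)\|^2/D>0$, which
proves part~2.

\emph{Step 3. The null.} Given $\Z$, the vector $\bet$ is standard normal. Hence
$\bE(a\mid\Z)=0$. Lemma~\ref{lem:gauss}, applied conditionally on $\Z$ with $\G=\bet$
and $\be=\hat\bet-\bet$, shows that
\begin{align*}
m(\Z)=\bE(\hat a\mid\Z)=\bE(\hat a-a\mid\Z)
\quad\text{satisfies}\quad \bE\|m(\Z)\|^2\le\tfrac12\delta_2^2=o(1/n_2).
\end{align*}
Now $a$ and $\hat a$ are functions of $(\Y,\Z)$, while $b$ and $\hat b$ are functions
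of $(\X,\Z)$. Under $H_0$, conditioning on $(\X,\Z)$ gives $\bE(a\otimes b)=0$ and
$\bE W=\bE\{m(\Z)\otimes\hat b\}$. Also $\bE\hat a=\bE m(\Z)$. By Cauchy--Schwarz,
$\|\bE W\|^2$ and $\|\bE\hat a\|^2$ are both $o(1/n_2)$. So \eqref{eq:mean} yields
$\sqrt{n_2}\,\Pn W=o_p(1)$ and $\sqrt{n_2}\,\Pn\hat a=O_p(1)$. Since
$\Pn\hat b=o_p(1)$, \eqref{eq:dec} becomes
\begin{align*}
\sqrt{n_2}\,C_{n_2}(\hat\U,\hat\V)=\sqrt{n_2}\,\Pn(a\otimes b)+o_p(1).
\end{align*}
The central limit theorem for $Q=a\otimes b$ and Slutsky's theorem prove part~1,
with $\lambda_j=\mu_j/D$.
\end{proof}

\section{Proofs for the Flows and the Counterexamples}

\subsection{Proof of Lemma~\ref{lem:flow}}
\label{app:flow}

\begin{proof}
Subtract the integral equations of the two flows, and add and subtract
$\hat\bv_y(s,\Y_s^\dagger,\Z)$. This gives
\begin{align*}
|\hat\Y_t^\dagger-\Y_t^\dagger|\le J+L\int_t^1|\hat\Y_s^\dagger-\Y_s^\dagger|\upd s,
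\qquad J=\int_0^1|(\hat\bv_y-\bv_y)(s,\Y_s^\dagger,\Z)|\upd s .
\end{align*}
By Gr\"onwall's inequality $|\hat\bet-\bet|\le e^LJ$, and by Jensen's inequality
$\bE J^2\le R_2$. The argument for $\bxi$ is the same.
\end{proof}

The term containing $L$ accounts for the two fields being evaluated along different
trajectories. It is missing from the corresponding calculation in
\citet[Appendix~E]{he}.

\subsection{Proof of Lemma~\ref{lem:diverge}}
\label{app:diverge}

\begin{proof}
The fourth moments of $\phi(\hat\U)$ and $\phi(\hat\V)$ are bounded in $n_1$. Center
these elements at their own means, and apply \eqref{eq:mean} to them and to their
centered tensor product. This gives
$C_{n_2}(\hat\U,\hat\V)=C(\hat\U,\hat\V)+O_p(n_2^{-1/2})$. In the same way, the
denominator in \eqref{eq:T} is $O_p(1)$. It remains to show that
$n_2\|C(\hat\U,\hat\V)\|^2\to\infty$.

Let $m_\pm$ and $k_\pm$ be the means of $\phi(\hat\U)$ and $\phi(\hat\V)$ given
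$Z=\pm1$. Conditional independence and the definition of $\phi$ give
\begin{align*}
C(\hat\U,\hat\V)=\tfrac14(m_+-m_-)\otimes(k_+-k_-),\qquad
\|m_+-m_-\|^2=\int(F_+-F_-)^2\upd s .
\end{align*}
Let $\xi_+$ and $\xi_-$ be independent, with the laws of $\hat\xi$ given $Z=1$ and
$Z=-1$. Put $\Delta=|\xi_+-\xi_-|$, so that $\bE\Delta\le2\bE|X|+2\le4$. Expanding
the squared norms as in \eqref{eq:energy}, in dimensions two and one, gives
\begin{align*}
\|k_+-k_-\|^2=\bE\{(\Delta^2+4)^{1/2}-\Delta\}+\|\bE\phi(\xi_+)-\bE\phi(\xi_-)\|^2
\ge\sqrt{20}-4>0 .
\end{align*}
The last bound is Jensen's inequality for the convex decreasing function
$x\mapsto(x^2+4)^{1/2}-x$. Thus $\|C(\hat\U,\hat\V)\|^2$ is at least a positive
constant times $\int(F_+-F_-)^2\upd s$, as required.
\end{proof}

\end{document}
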